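\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\HH}{\mathcal H}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\DD}{\mathcal D}
\newcommand{\R}{\mathcal R}
\newcommand{\bV}{\mathbf V}
\newcommand{\bM}{\mathbf M}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bK}{\mathbf K}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bff}{\mathbf f}
\newcommand{\ovl}{\overline l}
\newcommand{\nn}{\mathfrak n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
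\numberwithin{equation}{section}

\begin{document}
\title[Lower bounds for the control of a linear PDE-ODE system]{Lower bounds and order optimal space-time discretizations for an optimal control problem governed by a coupled linear PDE-ODE system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine how many unknowns are needed to approximate the optimal control of a linear gradient enhanced damage model on a convex polytope. There are no control constraints, the data are square integrable, and the desired nonlocal state has a square integrable time derivative. With $n$ unknowns, the scheme of Holtmannspötter, Rösch and Vexler has an $L^2$-error of order $n^{-1/2}$ in two and $n^{-2/5}$ in three space dimensions. We prove that the smallest worst-case error of a deterministic method using $n$ linear functionals of the data has the exact order $n^{-1}\ln n$ and $n^{-2/3}$, respectively. These orders are attained by linear combinations of discrete optimal controls. For sums of spaces that are piecewise constant in time and piecewise linear on uniformly refined meshes, the best order in two dimensions is $n^{-1}(\ln n)^{3/2}$. We also find the exact dependence of the minimal number of unknowns on the penalty parameter $\beta\ge1$. On our data class, the original scheme is order optimal precisely for tolerances that are at least of the order $1/\beta$.
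\end{abstract}
\maketitle

\section{Introduction}
In this paper we ask how accurately a given number of unknowns can approximate the solution $\ovl$ of the optimal control problem
\begin{equation}\label{eq:J}
\min\ J(\varphi,d,l)=\frac12\|\varphi-\varphi_d\|^2+\frac12\|d-d_d\|^2+\frac{\alpha_l}2\|l\|^2
\end{equation}
subject to the state equation
\begin{alignat}{2}
-\alpha\Delta\varphi+\beta\varphi&=\beta d+l\quad\text{in }I\times\Omega,&\qquad \varphi&=0\quad\text{on }I\times\partial\Omega,\label{eq:pde}\\
\delta\,\partial_td&=\beta(\varphi-d)\quad\text{in }I\times\Omega,&\qquad d(0)&=d_0.\label{eq:ode}
\end{alignat}
Here $I=(0,T)$, $\Omega\subset\mathbb R^N$ is a convex polytope, $N\in\{2,3\}$, and $\|\cdot\|$ is the norm of $\HH=L^2(I;L^2(\Omega))$. The system is a linear simplification of the gradient enhanced damage model of \cite{DH08,MS19}. The parameter $\beta$ penalizes the difference between the nonlocal damage $\varphi$ and the local damage $d$. The formal limit $\beta\to\infty$ is the heat equation.

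Holtmannspötter, Rösch and Vexler \cite{HRV} discretize this problem by the dG(0)cG(1) method and prove an error estimate of order $\tau+h^2$ for the control. Their assumptions include
\begin{equation}\label{eq:HRVdata}
\varphi_d,d_d\in H^1(I;L^2(\Omega)),\qquad d_0\in H^2(\Omega).
\end{equation}
With $n$ unknowns and $\tau\simeq h^2$ this is the order $n^{-2/(N+2)}$. We show that the same data admit a much better order, and we identify the best one. For fixed parameters, the smallest worst-case error in $\HH$ over the unit ball of \eqref{eq:HRVdata} has the following exact orders.
\begin{center}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{8.3cm}|c|c|}
\hline
Approximation of the control by & $N=2$ & $N=3$\\ \hline
dG(0)cG(1) functions on one mesh of $n$ space-time prisms, however adapted & $n^{-1/2}$ & $n^{-2/5}$\\ \hline
a prescribed sum of dG(0)cG(1) spaces over uniformly refined spatial meshes, of dimension at most $n$ & $n^{-1}(\ln n)^{3/2}$ & $n^{-2/3}$\\ \hline
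any deterministic method using $n$ linear functionals of the data & $n^{-1}\ln n$ & $n^{-2/3}$\\ \hline
\end{tabular}
\smallskip
\end{center}
The second row is attained by adding and subtracting the discrete optimal controls of \cite{HRV} on $O(\ln n)$ grids. To attain the third row in two dimensions we use dG(1) in time.

The gain is due to the structure of the system. The PDE yields two spatial derivatives at each time, the ODE yields one time derivative at each point, and the two effects multiply. For the heat equation they do not, so the gain has to depend on $\beta$. Our main result, Theorem \ref{thm:main}, gives this dependence exactly. It concerns the unit ball of a norm defined in \eqref{eq:norm}, which requires no derivatives of $d_d$. Uniformly in $\beta\ge1$, the number of unknowns that is necessary and sufficient for a small tolerance $\eps$ is of the order
\begin{equation}\label{eq:n}
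\nn(\eps,\beta)=\frac\beta\eps\,\ln\Big(1+\frac1{\beta\eps}\Big)\quad(N=2),\qquad
\nn(\eps,\beta)=\frac{\beta\,\eps^{-3/2}}{1+\beta\eps}\quad(N=3).
\end{equation}
For $\eps\ge1/\beta$ this is of the order $\eps^{-1-N/2}$, so the scheme of \cite{HRV} can be improved by a constant factor at most. For $\eps\le1/\beta$ and $N=3$, the whole control problem needs only as many unknowns as $O(\beta)$ stationary elliptic problems. We count unknowns and functionals, not arithmetic operations, and we do not track the dependence on $\alpha,\delta,\alpha_l$ and $T$.

We turn to related work. The closest result is \cite{HRV}, which builds on the parabolic theory of \cite{MV08}. A nonsmooth version of the model is treated in \cite{HR}, also on a single grid. We are not aware of earlier complexity bounds for \eqref{eq:J}--\eqref{eq:ode}. Our method is an instance of the combination technique of \cite{GSZ}, which was coupled with extrapolation in \cite{BGR} and analyzed for elliptic problems in \cite{GH14}. Sparse space-time methods for uncontrolled parabolic and wave equations are studied in \cite{GO,BMPS,FMPP}. From the theory of sparse tensor product spaces \cite{GH13} it is known that logarithms disappear when the two factors converge at different rates, as they do here for $N=3$. The square root of a logarithm at the limiting smoothness appears there as well. The orders in the last row of the table are those of classes with bounded mixed derivatives, see \cite{DTU}. The passage from a large subspace to a lower bound for all methods is classical \cite{TWW,Wer}, and families of subspaces were considered in \cite{Tem}.

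The main work lies in matching the lower bound without losing a power of $\beta$ or a logarithm. We show that the temporal error depends holomorphically on the elliptic solution operator in a ball of radius $c/\beta$. Every temporal estimate then yields a mixed space-time estimate. A similar use of holomorphy is familiar from parametric equations \cite{CDS}. In two dimensions, an almost orthogonality argument of Cotlar--Stein type prevents the errors of the individual grids from adding up.

Section two introduces the data class and the discretization. Section three contains the temporal and mixed error estimates for the optimality system. In section four we prove the matching upper and lower bounds. The last section gives an example that limits the dG(0)cG(1) spaces and completes the table.

\section{Mathematical preliminaries}
Let $\alpha,\delta,\alpha_l,T>0$ be fixed and $\beta\ge1$. A fixed $\beta<1$ is reduced to $\beta=1$ by dividing \eqref{eq:pde} and \eqref{eq:ode} by $\beta$ and rescaling the control. The constants $c,C>0$ may depend on $\Omega,\alpha,\delta,\alpha_l,T$ and the initial mesh. They never depend on $\beta$, the data or the levels of discretization.

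We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\HH$ and its powers, $\|\cdot\|$ also for operator norms, and $1$ for the identity. Elements of $L^2(\Omega)$ are regarded as constant in time. An operator on $L^2(\Omega)$, applied at each time, is called \emph{spatial}. Spatial operators commute with all operators that act in time only.

Let $\mathbb T_0$ be a conforming triangulation of $\Omega$ with an interior vertex. Let $\mathbb T_k$ be the shape regular mesh obtained by $k$ steps of regular refinement, each of which cuts every simplex into $2^N$ simplices. We denote the continuous piecewise linear functions on $\mathbb T_k$ by $X_k$ and set $V_k=X_k\cap H^1_0(\Omega)$. Let $G$ be the inverse of $-\alpha\Delta$ with Dirichlet conditions and $G_k\colon L^2(\Omega)\to V_k$ its Galerkin approximation. These operators are self-adjoint and nonnegative on $L^2(\Omega)$. Since $\Omega$ is convex, the Aubin--Nitsche estimate gives a constant $C_0\ge1$ with
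\begin{equation}\label{eq:AN}
\|G-G_k\|\le C_04^{-k}.
\end{equation}

The Yosida approximation $A_\beta=(G+\beta^{-1})^{-1}$ of $-\alpha\Delta$ satisfies $c\le A_\beta\le\beta$. For data $f=(\varphi_d,d_d,d_0)\in H^1(I;L^2(\Omega))\times\HH\times L^2(\Omega)$ we define
\begin{equation}\label{eq:norm}
\bff=(f_1,f_2,f_3,f_4)=\Big(\varphi_d,\ d_d,\ A_\beta d_0,\ \frac\delta\beta\partial_t\varphi_d\Big)\in\HH^4,\qquad \|f\|_\beta=\|\bff\|.
\end{equation}
For fixed $\beta$ this is equivalent to the natural norm of the data space. If $d_0\in H^2(\Omega)\cap H^1_0(\Omega)$, then $\|A_\beta d_0\|\le\alpha\|\Delta d_0\|$, so $\|f\|_\beta$ is bounded independently of $\beta$. The \emph{worst-case error} of a method is the supremum of its control error in $\HH$ over $\|f\|_\beta\le1$.

On the temporal level $j\in\mathbb N_0$ we divide $I$ into $2^j$ equal intervals $I_m=(t_{m-1},t_m]$ and use polynomials of degree $r\in\{0,1\}$. Let $P_j$ be the $L^2$-projection in time onto these piecewise polynomials. Let $\Pi_j$ be the projection onto the piecewise constants and $\Pi_j^\perp=1-\Pi_j$. With $[u]_m$ denoting the jump at $t_m$, put
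\[
b_j(u,\lambda)=\sum_{m=1}^{2^j}(\partial_tu,\lambda)_{I_m\times\Omega}+\sum_{m=1}^{2^j-1}([u]_m,\lambda(t_m^+))_\Omega+(u(0^+),\lambda(0^+))_\Omega .
\]
The dG($r$)cG(1) states are the piecewise polynomials $\varphi,d$ with values in $V_k$ and $X_k$, respectively, that satisfy
\begin{equation}\label{eq:scheme}
\alpha(\nabla\varphi,\nabla\psi)+\beta(\varphi-d,\psi)=(l,\psi),\qquad
b_j(d,\lambda)+\frac\beta\delta(d-\varphi,\lambda)=(d_0,\lambda(0^+))_\Omega
\end{equation}
for all $\psi,\lambda$ of the same kind. We denote by $\ovl_{j,k}$ the minimizer of $J$ over $l\in\HH$ subject to \eqref{eq:scheme}. It is a piecewise polynomial with values in $V_k$. For $r=0$ it is the discrete control of \cite{HRV}. The discrete problem has at most $C2^{j+Nk}$ unknowns and depends on at most $C2^{j+Nk}$ linear functionals of the data. The index $\infty$ means that a variable is not discretized, so $P_\infty=1$, $G_\infty=G$ and $\ovl_{\infty,\infty}=\ovl$.

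Let $\pi_ju$ be the piecewise polynomial of degree $r$ that agrees with $u$ at the right endpoint of each $I_m$ and, if $r=1$, has the same mean on $I_m$; see \cite[Chap.~12]{Th}. We define
\[
(\V v)(t)=\frac1\delta\int_0^tv(s)\,ds,\qquad \V_j=\pi_j\V,\qquad \V_\infty=\V,\qquad K_j=\V-\V_j.
\]
Integration by parts shows $b_j(u-\pi_ju,\lambda)=0$ for piecewise polynomials $\lambda$. Hence $u=\V_jv$ is the unique piecewise polynomial with $\delta\,b_j(u,\lambda)=(v,\lambda)$ for all such $\lambda$. All operators are extended to complex-valued functions when needed.

\begin{lemma}\label{lem:time}
The following statements hold for $j\in\mathbb N_0$, and \textup{(i)} also holds for $j=\infty$.
\begin{enumerate}
\item[(i)] $\V_j=P_j\V_jP_j$. For every self-adjoint nonnegative spatial operator $m$ we have $\re(m\V_jv,v)\ge0$ and $\re(m\V_j^*v,v)\ge0$.
\item[(ii)] $\|K_j\|+\|(1-P_j)\V\|\le C2^{-j}$.
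\item[(iii)] $\|\Pi_a^\perp Z\|+\|Z\Pi_a^\perp\|\le C2^{-a}$ for $a\ge j$ and $Z\in\{\V,\V_j,P_j\V\}$.
\item[(iv)] If $r=1$, then $\Pi_jZ=Z\Pi_j=0$ for $Z\in\{K_j,(1-P_j)\V\}$. If $r=0$, then $\Pi_j(2K_{j+1}-K_j)\Pi_j=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first identity follows from the characterization of $\V_j$. For real $v$ and $u=\V_jv$ we have
\[
(v,u)=\delta\,b_j(u,u)=\frac\delta2\Big(\|u(0^+)\|_\Omega^2+\sum_m\|[u]_m\|_\Omega^2+\|u(T)\|_\Omega^2\Big)\ge0.
\]
For $j=\infty$ only the last term is present. Apply this to the real and imaginary parts of $m^{1/2}v$.

(ii) These are the first order error estimates for $\pi_j$ and $P_j$.

(iii) By scaling, the piecewise time derivative of $Zv$ is bounded in $\HH$ by $C\|v\|$. Poincaré's inequality gives the first bound. If $\Pi_av=0$, then $\V v$ vanishes at all nodes of level $a$, so $\|\V v\|\le C2^{-a}\|v\|$. On functions that vanish at the nodes, $\pi_j$ is bounded in $\HH$. This gives the second bound.

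(iv) For $r=1$, both $\pi_j$ and $P_j$ preserve the means on $I_m$ and reproduce the piecewise linear function $\V\Pi_jv$. For $r=0$ and $v=\Pi_jv$ we have $K_jv=-(t_m-t)v/\delta$ on $I_m$. Thus $\Pi_jK_j\Pi_j=-\frac{T}{2\delta}2^{-j}\Pi_j$. Using this on the levels $j$ and $j+1$ proves the claim.
\end{proof}

\section{Numerical analysis of the optimality system}
\subsection{The problem on different levels of discretization}
With $q=\beta(\varphi-d)$, the state equation on the level $(j,k)$, $j,k\le\infty$, can be written as
\begin{equation}\label{eq:state}
\varphi=G_k(P_jl-q),\qquad d=d_0+\V_jq.
\end{equation}
For finite $k$, the scheme \eqref{eq:scheme} has the $L^2$-projection of $d_0$ onto $X_k$ in place of $d_0$. Keeping $d_0$ leaves $\varphi$ unchanged and adds to $d$ a function with values in $X_k^\perp$ that does not depend on $l$. This changes $J$ by a constant, so \eqref{eq:state} leads to the same optimal control.

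For a spatial operator $F$ we define, whenever the inverses exist, the commuting spatial operators
\begin{gather*}
\Lambda=(F+\beta^{-1})^{-1},\qquad \Gamma=F\Lambda=1-\beta^{-1}\Lambda,\qquad D=(\alpha_l+\beta^{-2}\Gamma^2)^{-1},\\
m_0=\Lambda+\beta^{-1}D\Gamma^3,\qquad m_1=D\Gamma^2,\qquad m_2=1+\alpha_lD\Gamma^2 .
\end{gather*}
Furthermore, we set $\bV_j=\operatorname{diag}(\V_j,\V_j^*)$, $\bC x=-D\Gamma(\beta^{-1}\Gamma x_1+x_2)$ and
\[
\bM=\begin{pmatrix}m_0&m_1\\-m_2&m_0\end{pmatrix},\qquad
\bB\bff=\begin{pmatrix}\beta^{-1}m_1f_1-m_0A_\beta^{-1}f_3\\ m_2A_\beta^{-1}f_3-\alpha_lD\Gamma f_1-f_2\end{pmatrix}.
\]

\begin{proposition}\label{prop:system}
Let $j,k\le\infty$ and $F=G_k$. There is $x\in\HH^2$ such that
\begin{equation}\label{eq:system}
x=\bV_j(\bB\bff-\bM x),\qquad \ovl_{j,k}=\bC x+\beta^{-1}D\Gamma(P_j\varphi_d-\Gamma d_0).
\end{equation}
\end{proposition}
\begin{proof}
Eliminating $q$ from \eqref{eq:state} gives
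\[
\varphi=\Gamma(d+\beta^{-1}P_jl),\qquad d=d_0+\V_j(\Gamma l-\Lambda d).
\]
The operator $1+\Lambda\V_j$ is invertible by Lemma \ref{lem:time}(i). The optimality condition is therefore
\[
\alpha_ll+\Gamma p+\beta^{-1}\Gamma(\varphi-P_j\varphi_d)=0,\qquad
p=\V_j^*\big(\Gamma(\varphi-P_j\varphi_d)+d-d_d-\Lambda p\big).
\]
In particular $l=P_jl$. Solving for $l$ and $\varphi$ we find
\[
l=-D\Gamma\big(p+\beta^{-1}(\Gamma d-P_j\varphi_d)\big),\qquad
\varphi-P_j\varphi_d=\alpha_lD(\Gamma d-P_j\varphi_d)-\beta^{-1}D\Gamma^2p.
\]
Insert these expressions into the equations for $d$ and $p$ and use $\bV_jP_j=\bV_j$. This gives \eqref{eq:system} with $x=(d-d_0,p)$.
\end{proof}

We now allow $F$ to be complex and not self-adjoint.

\begin{lemma}\label{lem:stab}
There is $\rho\in(0,\frac12]$, independent of $\beta$, with the following property. Let $\mathcal U$ be the set of spatial operators $F$ with $\|F-G\|<\rho/\beta$. For $F\in\mathcal U$ and $j\le\infty$, the operators
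\[
\Gamma,\quad D,\quad \bB,\quad \bC,\quad \beta^{-1}\bM,\quad \bX_j=(1+\bV_j\bM)^{-1},\quad \bY_j=(1+\bM\bV_j)^{-1}
\]
exist, have norm at most $C$, and depend holomorphically on $F$.
\end{lemma}
\begin{proof}
First let $F=G$. Then $0\le\Gamma\le1$, and the $m_i$ are self-adjoint with
\[
m_0\ge A_\beta\ge c,\qquad \|m_0-A_\beta\|\le C,\qquad 0\le m_1\le C,\qquad 1\le m_2\le C.
\]
For $s\in[0,1]$, $v\in\HH^2$ and $x=\bV_jv$ define $g$ by
\[
g_1=v_1+m_0x_1+sm_1x_2,\qquad g_2=v_2-sm_2x_1+m_0x_2.
\]
We test these equations with $m_2x_1$ and $m_1x_2$, add them and take real parts. The terms with $s$ cancel, and the terms with $v$ are nonnegative by Lemma \ref{lem:time}(i). Hence
\[
\|m_2^{1/2}x_1\|^2+\|m_1^{1/2}x_2\|^2\le C\|g\|\big(\|m_2^{1/2}x_1\|+\|m_1^{1/2}x_2\|\big),
\]
and so $\|x_1\|\le C\|g\|$. Testing the second equation with $x_2$ now gives $\|x_2\|\le C\|g\|$. Since $\re((1+m_0\bV_j)v,v)\ge\|v\|^2$, we conclude that $\|v\|\le C\|g\|$. The map $v\mapsto g$ is invertible for $s=0$, and by the method of continuity also for $s=1$. Thus $\|\bY_j\|\le C$. As $\bM\bV_j\bY_j=1-\bY_j$ and $\|\bM-A_\beta\|\le C$, we also obtain
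\begin{equation}\label{eq:maxreg}
\|A_\beta\bV_j\bY_j(G)\|\le C.
\end{equation}

Now let $F=G+E\in\mathcal U$. Then $\|A_\beta E\|\le\rho$ and $\Lambda=(1+A_\beta E)^{-1}A_\beta$. Therefore
\[
\|(\Lambda-A_\beta)A_\beta^{-1}\|\le2\rho,\qquad \|\Gamma(F)-\Gamma(G)\|\le2\rho.
\]
For small $\rho$ it follows that $D$ exists, that $\Gamma,D,\bB,\bC$ and $\beta^{-1}\bM$ are bounded, and that $\|(\bM(F)-\bM(G))A_\beta^{-1}\|\le C\rho$. By \eqref{eq:maxreg}, the operator
\[
(1+\bM(F)\bV_j)\bY_j(G)=1+(\bM(F)-\bM(G))A_\beta^{-1}\,A_\beta\bV_j\bY_j(G)
\]
is within $C\rho$ of the identity. Hence $\bY_j(F)$ exists and is bounded for small $\rho$.

Next, $\bX_j=1-\bV_j\bY_j\bM$. The operator $m_0$ commutes with $\bV_j$ and $\bY_j$, and $\|\bM-m_0\|\le C$. So $\bV_j\bY_j\bM$ differs from $\bM\bV_j\bY_j=1-\bY_j$ by an operator of norm at most $C$, which bounds $\bX_j$. Finally, sums, products and inverses preserve holomorphy.
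\end{proof}

The solution of \eqref{eq:system} is $x=\R_j\bB\bff$, where $\R_j=\bX_j\bV_j=\bV_j\bY_j$.

\subsection{Semidiscretization in time}
We consider three approximations $u_{j,k}$ of the control:
\begin{itemize}
\item[(P0)] $u_{j,k}=\ovl_{j,k}$ with $r=0$;
\item[(E0)] the extrapolated control $u_{j,k}=2\ovl_{j+1,k}-\ovl_{j,k}$ with $r=0$;
\item[(P1)] $u_{j,k}=\ovl_{j,k}$ with $r=1$.
\end{itemize}
For $F\in\mathcal U$ define the operator $\E_j^\circ(F)\colon\HH^4\to\HH$ by
\begin{equation}\label{eq:E}
\E_j^\circ(F)\bff=\bC(\R_\infty-\R_j)\bB\bff+D\Gamma(1-P_j)\V f_4.
\end{equation}
Let $\E_j=\E_j^\circ$ for (P0) and (P1), and $\E_j=2\E^\circ_{j+1}-\E_j^\circ$ for (E0). For the vector \eqref{eq:norm} we have $\V f_4=\beta^{-1}(\varphi_d-\varphi_d(0))$. Proposition \ref{prop:system} therefore gives
\begin{equation}\label{eq:rep}
\ovl_{\infty,k}-u_{j,k}=\E_j(G_k)\bff\qquad\text{whenever }G_k\in\mathcal U.
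\end{equation}
The next lemma bounds the temporal error and locates it among the time scales.

\begin{lemma}\label{lem:temporal}
For $F\in\mathcal U$ and $a\ge j$, the operator $\E_j=\E_j(F)$ satisfies
\begin{align}
\|\E_j\|&\le C2^{-j},\label{eq:a}\\
\|\Pi_a^\perp\E_j\|+\|\E_j\Pi_a^\perp\|&\le C2^{-a},\label{eq:b}\\
\|\Pi_j\E_j\Pi_j\|&\le C\beta4^{-j}\qquad\text{in the case \textup{(E0)}},\label{eq:c}\\
\|\Pi_j\E_j\|+\|\E_j\Pi_j\|&\le C\beta4^{-j}\qquad\text{in the case \textup{(P1)}}.\label{eq:d}
\end{align}
\end{lemma}
\begin{proof}
The operators $\bB$, $\bC$ and $D\Gamma$ are bounded and commute with all $\Pi_a$, so we may disregard them. Estimate \eqref{eq:b} for $a=j$ follows from \eqref{eq:a}, so we assume $a>j$.

For the last term of \eqref{eq:E}, the estimates \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:d} follow from Lemma \ref{lem:time}(ii)--(iv). It does not contribute to \eqref{eq:c}, because $\Pi_j\Pi_j^\perp=\Pi_j\Pi_{j+1}^\perp=0$.

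For the first term put $\bK_j=\operatorname{diag}(K_j,K_j^*)$. The properties of $\V_j$ and $K_j$ in Lemma \ref{lem:time} are invariant under taking adjoints, so they hold for $\bV_j$ and $\bK_j$. We have
\[
\R_\infty-\R_j=\bX_\infty\big(\bV_\infty(1+\bM\bV_j)-(1+\bV_\infty\bM)\bV_j\big)\bY_j=\bX_\infty\bK_j\bY_j,
\]
which proves \eqref{eq:a}. By Lemma \ref{lem:time}(iii), each of the operators $\R_\nu=\bV_\nu\bY_\nu=\bX_\nu\bV_\nu$ with $\nu\in\{j,j+1,\infty\}$ satisfies \eqref{eq:b} on its own.

Since $\bY_j-\bY_\infty=\bY_j\bM\bK_j\bY_\infty$ and $\|\bM\|\le C\beta$, we obtain
\begin{equation}\label{eq:lin}
\|\R_\infty-\R_j-\bX_\infty\bK_j\bY_\infty\|\le C\beta4^{-j}.
\end{equation}
The identities $\bX_\infty=1-\bX_\infty\bV_\infty\bM$ and $\bY_\infty=1-\bM\bV_\infty\bY_\infty$ give
\[
\Pi_j\bX_\infty\Pi_j^\perp=-\Pi_j\bX_\infty(\bV_\infty\Pi_j^\perp)\bM,\qquad
\Pi_j^\perp\bY_\infty\Pi_j=-\bM(\Pi_j^\perp\bV_\infty)\bY_\infty\Pi_j.
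\]
Both operators have norm at most $C\beta2^{-j}$. In the case (P1), Lemma \ref{lem:time}(iv) shows $\bK_j=\Pi_j^\perp\bK_j\Pi_j^\perp$, and \eqref{eq:d} follows from \eqref{eq:lin}. In the case (E0), the operator $\widehat\bK=2\bK_{j+1}-\bK_j$ equals $\Pi_j^\perp\widehat\bK+\Pi_j\widehat\bK\Pi_j^\perp$. Hence $\|\Pi_j\bX_\infty\widehat\bK\bY_\infty\Pi_j\|\le C\beta4^{-j}$. Together with \eqref{eq:lin} for $j$ and $j+1$, this proves \eqref{eq:c}.
\end{proof}

\subsection{Discretization in space}
\begin{lemma}\label{lem:space}
For all $j\le\infty$ and $k\in\mathbb N_0$ we have $\|\ovl_{j,\infty}-\ovl_{j,k}\|\le C4^{-k}\|f\|_\beta$.
\end{lemma}
\begin{proof}
Put $W=\V_j+\beta^{-1}$. For $k\le\infty$, the states $y_k(l)=(\varphi,d)$ of \eqref{eq:state} are
\[
y_k(l)=(d_0+Wq_k,\ d_0+\V_jq_k),\qquad (G_k+W)q_k=G_kP_jl-d_0.
\]
By Lemma \ref{lem:time}(i),
\begin{equation}\label{eq:accretive}
\|(G_k+W)v\|^2\ge\|G_kv\|^2+\|Wv\|^2,\qquad \|Wv\|\ge\|\V_jv\|.
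\end{equation}
Hence $\|y_k(l)\|\le C(\|l\|+\|f\|_\beta)$. Moreover,
\[
q_\infty=G(G+W)^{-1}P_jl-(1+A_\beta\V_j)^{-1}A_\beta d_0,\qquad\text{so}\qquad\|q_\infty\|\le\|l\|+\|A_\beta d_0\|.
\]
From $(G_k+W)(q_k-q_\infty)=(G_k-G)(P_jl-q_\infty)$, \eqref{eq:AN} and \eqref{eq:accretive} we get
\[
\|y_k(l)-y_\infty(l)\|\le C4^{-k}(\|l\|+\|f\|_\beta).
\]
For $f=0$ these bounds show that the linear parts $S_k$ of $y_k$ satisfy $\|S_k\|\le C$ and $\|S_k-S_\infty\|\le C4^{-k}$. The assertion follows from the formula
\[
\ovl_{j,k}=(\alpha_l+S_k^*S_k)^{-1}S_k^*\big((\varphi_d,d_d)-y_k(0)\big).\qedhere
\]
\end{proof}

Together with \eqref{eq:rep} and \eqref{eq:a} for $F=G$, this gives the estimate of \cite{HRV} in the form needed below:
\begin{equation}\label{eq:single}
\|\ovl-\ovl_{j,k}\|\le C(2^{-j}+4^{-k})\|f\|_\beta.
\end{equation}

Let $k_0$ be the smallest integer with $4^{k_0}\ge2C_0\beta/\rho$. Then $\beta\le4^{k_0}\le C\beta$, and $G_k\in\mathcal U$ for all $k\ge k_0$. We can now prove the mixed estimate.

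\begin{theorem}\label{thm:mixed}
For $k>k_0$, the operator $\DD_{j,k}=\E_j(G_k)-\E_j(G_{k-1})$ satisfies \eqref{eq:a}--\eqref{eq:d} in place of $\E_j$, with an additional factor $\beta4^{-k}$ on each right-hand side.
\end{theorem}
\begin{proof}
Let $k\ge k_0$ and $R=\rho4^k/(C_0\beta)\ge2$. By \eqref{eq:AN} we have $G+z(G_k-G)\in\mathcal U$ for all complex $z$ with $|z|<R$. Let $Q$ and $Q'$ each be one of the projections $1$, $\Pi_j$, $\Pi_a^\perp$. By Lemma \ref{lem:stab}, the function
\[
\Psi(z)=Q\,\E_j\big(G+z(G_k-G)\big)\,Q'
\]
is holomorphic in this disc. The Schwarz lemma, applied to the scalar functions $((\Psi(z)-\Psi(0))v,w)$, gives
\[
\|Q(\E_j(G_k)-\E_j(G))Q'\|=\|\Psi(1)-\Psi(0)\|\le\frac2R\sup_{|z|<R}\|\Psi(z)\|.
\]
The supremum is bounded by Lemma \ref{lem:temporal}. Use this estimate for $k$ and $k-1$.
\end{proof}

\section{Upper and lower bounds for the optimal control}
\subsection{A priori error estimates for combinations of discrete controls}
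For $L\in\mathbb N_0$ and $i=0,\dots,L$ we set
\[
\eps_L=4^{-k_0-L},\qquad j_i=2k_0+\lceil(1+N/2)(L-i)\rceil,
\]
and we define the combined control
\begin{equation}\label{eq:combi}
\widehat l_L=u_{j_0,k_0}+\sum_{i=1}^L\big(u_{j_i,k_0+i}-u_{j_i,k_0+i-1}\big).
\end{equation}
The finest spatial mesh is paired with a time step of order $1/\beta$. The finest time grid is paired with a mesh size of order $\beta^{-1/2}$. The discrete problems in \eqref{eq:combi} can be solved independently of each other.

\begin{theorem}\label{thm:upper}
The discrete problems in \eqref{eq:combi} have at most $C\,\nn(\eps_L,\beta)$ unknowns in total, and
\[
\|\ovl-\widehat l_L\|\le C\eps_L\|f\|_\beta\cdot
\begin{cases}
1&\text{for $N=3$ and \textup{(P0)}},\\
\sqrt{L+1}&\text{for $N=2$ and \textup{(E0)}},\\
1&\text{for $N=2$ and \textup{(P1)}}.
\end{cases}
\]
\end{theorem}
\begin{proof}
The number of unknowns is at most $C\sum_i2^{j_i+N(k_0+i)}$. For $N=3$ this is a geometric sum bounded by $C2^{5k_0}8^L\le C\beta\eps_L^{-3/2}$. For $N=2$ it is bounded by $C(L+1)16^{k_0}4^L\le C(L+1)\beta/\eps_L$. Since $(\beta\eps_L)^{-1}\ge4^L$, both numbers are at most $C\,\nn(\eps_L,\beta)$.

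Write $\DD_i=\DD_{j_i,k_0+i}$. By \eqref{eq:rep} and telescoping,
\[
\ovl-\widehat l_L=(\ovl-\ovl_{\infty,k_0+L})+\E_{j_0}(G_{k_0})\bff+\sum_{i=1}^L\DD_i\bff .
\]
The first two terms are bounded by $C\eps_L\|f\|_\beta$ because of Lemma \ref{lem:space} and \eqref{eq:a}. For $\DD_i$, the additional factor in Theorem \ref{thm:mixed} is at most $4^{-i}$. Hence
\[
\|\DD_i\|\le C4^{-i}2^{-j_i}\le C\eps_L2^{-(N/2-1)(L-i)}.
\]
For $N=3$ these bounds sum to at most $C\eps_L$, which settles this case.

Let $N=2$. The numbers $j_i$ are distinct, and $4^{-i}2^{-j_i}=\eps_L$. Define
\[
\DD_i'=\Pi_{j_i}^\perp\DD_i\Pi_{j_i}^\perp\quad\text{for (P1)},\qquad
\DD_i'=\Pi_{j_i}^\perp\DD_i+\Pi_{j_i}\DD_i\Pi_{j_i}^\perp\quad\text{for (E0)}.
\]
The mixed versions of \eqref{eq:d} and \eqref{eq:c}, respectively, give
\[
\|\DD_i-\DD_i'\|\le C4^{-i}\beta4^{-j_i}\le C\eps_L4^{-(L-i)}.
\]
These bounds sum to at most $C\eps_L$, so it remains to estimate $\sum_i\DD_i'$. The Haar projections $H_a=\Pi_{a+1}-\Pi_a$ are mutually orthogonal, and $\Pi_j^\perp=\sum_{s\ge0}H_{j+s}$ strongly. The mixed version of \eqref{eq:b} yields
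\begin{equation}\label{eq:haar}
\|H_{j_i+s}\DD_i\|+\|\DD_iH_{j_i+s}\|\le C\eps_L2^{-s},\qquad s\ge0.
\end{equation}

In the case (P1) we write
\[
\sum_{i=1}^L\DD_i'=\sum_{s,s'\ge0}\ \sum_{i=1}^LH_{j_i+s}\DD_iH_{j_i+s'}.
\]
For fixed $s,s'$, the terms of the inner sum act on mutually orthogonal subspaces and have mutually orthogonal ranges. The norm of the inner sum is thus the largest norm of a term. By \eqref{eq:haar} it is at most $C\eps_L2^{-\max\{s,s'\}}$. Summation over $s,s'$ gives $C\eps_L$.

In the case (E0), orthogonality of the ranges and \eqref{eq:haar} give
\[
\Big\|\sum_{i=1}^L\Pi_{j_i}^\perp\DD_i\Big\|\le\sum_{s\ge0}\Big(\sum_{i=1}^L\|H_{j_i+s}\DD_i\|^2\Big)^{1/2}\le C\eps_L\sqrt L.
\]
The same argument applies to the adjoint of $\sum_i\Pi_{j_i}\DD_i\Pi_{j_i}^\perp$.
\end{proof}

\subsection{Lower bounds for arbitrary methods}
A \emph{method} is a map that assigns an element of $\HH$ to the data $f$. We say that it has \emph{size} $n$ if it has at least one of the following two properties.
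\begin{itemize}
\item[(A)] It evaluates at most $n$ linear functionals of $f$, each of which may be chosen depending on the previous values. Its output is an arbitrary function of these values.
\item[(B)] Its output lies in one of at most $2^n$ prescribed subspaces of $\HH$ of dimension at most $n$. The subspace and the output may depend on $f$ in any way.
\end{itemize}
The combination \eqref{eq:combi} has both properties with $n\le C\,\nn(\eps_L,\beta)$. Property (B) covers every fixed ansatz space, of any polynomial degree. After multiplying $n$ by a constant, it also covers adaptive bisection of a fixed initial mesh with a fixed degree, which produces at most $C^n$ meshes with $n$ elements.

Let $S\colon l\mapsto(\varphi,d)$ be the solution operator of \eqref{eq:pde}--\eqref{eq:ode} for $d_0=0$. The proof of Lemma \ref{lem:space} shows $\|S\|\le C$. Let $w_i$ be an orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\lambda_1\le\lambda_2\le\dots$. Comparison with a cube inside $\Omega$ gives $\lambda_i\le C_\Omega i^{2/N}$ with some $C_\Omega\ge1$.

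The coefficients of $(\varphi,d)=Sl$ in this basis satisfy
\[
\varphi_i=d_i+\frac\delta\beta d_i',\qquad l_i=\alpha\lambda_id_i+\delta\Big(1+\frac{\alpha\lambda_i}\beta\Big)d_i',\qquad d_i(0)=0.
\]
For a finite sum $z=\sum_iz_i(t)w_i$ with smooth $z_i$ and $z(T)=0$, integration by parts therefore gives
\begin{equation}\label{eq:g}
S^*(0,g)=z\qquad\text{for}\qquad g=\sum_i\Big(\alpha\lambda_iz_i-\delta\Big(1+\frac{\alpha\lambda_i}\beta\Big)z_i'\Big)w_i.
\end{equation}
We also note that
\begin{equation}\label{eq:scaling}
\nn(\eps,\beta)\le\nn(\eps/\kappa,\beta)\le\kappa^{5/2}\,\nn(\eps,\beta)\qquad\text{for }\kappa\ge1.
\end{equation}

\begin{lemma}\label{lem:subspace}
There is $\eps_0\in(0,1]$ such that for all $\eps\in(0,\eps_0]$ and $\beta\ge1$ there exists a linear space $\mathcal F$ of data with
\[
c\,\nn(\eps,\beta)\le\dim\mathcal F<\infty,\qquad \|\ovl(f)\|\ge4\eps\|f\|_\beta\quad\text{for all }f\in\mathcal F.
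\]
It can be chosen to consist of data of the form $(0,d_d,0)$, or of the form $(\varphi_d,0,0)$.
\end{lemma}
\begin{proof}
For $\xi\ge C_\Omega$ let $\mathcal Z$ be the span of the functions $\sin(\mu\pi t/T)\,w_i$ with $\mu,i\in\mathbb N$ and
\[
\lambda_i\le\xi,\qquad \mu(1+\lambda_i/\beta)\le2\xi.
\]
For $z\in\mathcal Z$, orthogonality shows that the function $g$ of \eqref{eq:g} satisfies $\|g\|\le C\xi\|z\|$. Let $\psi$ solve $\psi-\frac\delta\beta\partial_t\psi=g$ with $\psi(T)=0$. Then $(\varphi,\psi)=(d,g)$ for all $(\varphi,d)=Sl$, so $S^*(\psi,0)=z$. Moreover,
\[
\|g\|^2=\|\psi\|^2+\Big\|\frac\delta\beta\partial_t\psi\Big\|^2+\frac\delta\beta\|\psi(0)\|_\Omega^2.
\]
Thus, for $f=(0,g,0)$ and for $f=(\psi,0,0)$, we have $\|f\|_\beta\le C\xi\|z\|$ and $(\alpha_l+S^*S)\ovl(f)=z$. Both maps $z\mapsto f$ are linear and injective, and $\|\ovl(f)\|\ge c_1\xi^{-1}\|f\|_\beta$ with a constant $c_1>0$. We take $\xi=c_1/(4\eps)$, which is admissible for small $\eps_0$.

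It remains to count the dimension. Let $i_*=\lfloor(\xi/C_\Omega)^{N/2}\rfloor\ge c\,\xi^{N/2}$. For $i\le i_*$ we have $\lambda_i\le\xi$ and $1+\lambda_i/\beta\le2\xi$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$,
\[
\dim\mathcal Z\ge\sum_{i=1}^{i_*}\frac{\beta\xi}{\beta+\lambda_i}.
\]
For $N=3$ the sum is at least $i_*\beta\xi/(\beta+\xi)\ge c\,\nn(1/\xi,\beta)$. For $N=2$ it is at least
\[
c\beta\xi\sum_{i=1}^{i_*}\frac1{\beta+i}\ge c\beta\xi\ln\Big(1+\frac{i_*}{2\beta}\Big)\ge c\,\nn(1/\xi,\beta).
\]
Now apply \eqref{eq:scaling}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\beta\ge1$, $0<\eps\le\eps_0$, and let $\nn$ be given by \eqref{eq:n}.
\begin{enumerate}
\item[(i)] Every method of size $n$ with worst-case error at most $\eps$ satisfies $n\ge c\,\nn(\eps,\beta)$. This remains true if the data are restricted to the form $(0,d_d,0)$, or to the form $(\varphi_d,0,0)$.
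\item[(ii)] There is a linear combination of discrete optimal controls with worst-case error at most $\eps$ that involves at most $C\,\nn(\eps,\beta)$ unknowns and functionals of the data. Its grids and coefficients do not depend on the data. One can use \textup{dG(0)cG(1)} for $N=3$ and \textup{dG(1)cG(1)} for $N=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\mathcal F$ be as in Lemma \ref{lem:subspace} and $m=\dim\mathcal F$. Suppose that the method has property (A) and $n<m$. Consider the functionals that it selects for the zero data. Some $f\in\mathcal F$ with $\|f\|_\beta=1$ is annihilated by all of them. The method returns the same output for $f$ and $-f$, so one of the two errors is at least $\|\ovl(f)\|\ge4\eps$. This contradiction shows $n\ge m$.

Suppose that the method has property (B). The optimal controls for the unit ball of $\mathcal F$ include the ball $\mathcal B$ of radius $4\eps$ in the $m$-dimensional space $\ovl(\mathcal F)$. Project the prescribed subspaces orthogonally onto $\ovl(\mathcal F)$. Every point of $\mathcal B$ is within $\eps$ of one of the projected subspaces, and its nearest point there has norm at most $4\eps$. A ball of radius $4\eps$ in dimension at most $n$ can be covered by $9^n$ balls of radius $\eps$. Hence $\mathcal B$ is covered by $18^n$ balls of radius $2\eps$. Comparing volumes gives $2^m\le18^n$, so $n\ge m/5$.

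(ii) By \eqref{eq:scaling} it suffices to reach the error $C\eps$ for every $\eps\le1$. If $\eps\ge4^{-k_0}$, take $\ovl_{2k,k}$ with the smallest $k$ such that $4^{-k}\le\eps$. Its error is bounded by \eqref{eq:single}. It has at most $C\eps^{-1-N/2}$ unknowns, which is at most $C\,\nn(\eps,\beta)$ because $\beta\eps\ge c$. If $\eps<4^{-k_0}$, apply Theorem \ref{thm:upper} with the smallest $L$ such that $\eps_L\le\eps$.
\end{proof}

On data of the form $(0,d_d,0)$ the norm \eqref{eq:norm} is simply $\|d_d\|$. The dependence on $\beta$ in \eqref{eq:n} is therefore not caused by the weights in that norm.

\begin{remark}
Some temporal regularity of $\varphi_d$ is necessary. For $l=\zeta(t)w_1$ the first state satisfies $l=(\alpha\lambda_1+W^{-1})\varphi$, where $W=\V+\beta^{-1}$ and $\|W^{-1}\|\le\beta$. Taking adjoints, we obtain $\|\ovl\|\ge c\beta^{-1}\|\varphi_d\|$ on the infinite-dimensional space of data $(\zeta(t)w_1,0,0)$. By the proof of Theorem \ref{thm:main}(i), no method of finite size has an error below $c/\beta$ for all $\varphi_d$ in the unit ball of $\HH$.
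\end{remark}

\section{An example}
In this section we construct one problem with a known solution that limits the dG(0)cG(1) spaces themselves, regardless of how the approximation is computed. Choose $w_1>0$ and put
\[
l^\circ(t,x)=(T-t)\,w_1(x),\qquad(\varphi^\circ,d^\circ)=Sl^\circ.
\]
Let $g$ be given by \eqref{eq:g} with $z=\alpha_ll^\circ$, and consider the data $f^\circ=(\varphi^\circ,\,d^\circ+g,\,0)$. Since $\alpha_ll^\circ=S^*(0,g)$, the optimal control is $l^\circ$. Both desired states are products of $w_1$ with smooth functions of time, so \eqref{eq:HRVdata} holds. The proof of Lemma \ref{lem:space} gives $\delta\|\partial_td^\circ\|\le\|l^\circ\|$. With $\varphi^\circ=\Gamma(d^\circ+\beta^{-1}l^\circ)$ it follows that $\|f^\circ\|_\beta\le C$.

\begin{lemma}\label{lem:concave}
There is a ball $B\subset\Omega$ on which $w_1\ge c$ and such that
\[
\|w_1-p\|^2_{L^2(\omega)}\ge c\,|\omega|^{1+4/N}
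\]
for every convex set $\omega\subset B$ and every affine function $p$.
\end{lemma}
\begin{proof}
For small $\eta>0$, the function $w_1+\eta|x|^2$ has an interior maximum. On a small ball $B$ around this point we have $w_1\ge c$ and $\nabla^2w_1\le-c$. Thus $e=w_1-p$ satisfies
\[
2e\big(\tfrac{x+y}2\big)-e(x)-e(y)\ge c|x-y|^2,\qquad x,y\in\omega.
\]
Squaring and integrating over $\omega\times\omega$ gives
\[
C|\omega|\,\|e\|^2_{L^2(\omega)}\ge\int_\omega\int_\omega|x-y|^4\,dy\,dx\ge c|\omega|^{2+4/N}.
\]
In the last step we used that at least half of $\omega$ lies outside the ball around $x$ of volume $|\omega|/2$.
\end{proof}

\begin{theorem}\label{thm:example}
\textup{(i)} Let $I\times\Omega$ be partitioned into $n$ prisms, each the product of an interval and a simplex of arbitrary shape. If $v$ is constant in time and affine in space on each prism, then
\[
\|l^\circ-v\|\ge c\,n^{-2/(N+2)}.
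\]
\textup{(ii)} Let $N=2$ and let $Z=\sum_\nu\mathcal X_\nu\otimes V_{k_\nu}$ be a finite sum, where each $\mathcal X_\nu$ is the space of piecewise constants on an arbitrary time grid. If $n\ge2$ and $\dim Z\le n$, then
\[
\dist(l^\circ,Z)\ge c\,n^{-1}(\ln n)^{3/2}.
\]
\end{theorem}
\begin{proof}
(i) The prisms cut $(0,T/2)\times B$ into at most $n$ sets $I'\times\omega$ with $\omega$ convex. Let $\theta\ge T/2$ be the mean of $T-t$ over $I'$. By orthogonality in time and Lemma \ref{lem:concave},
\begin{align*}
\|l^\circ-v\|^2_{L^2(I'\times\omega)}&=\frac{|I'|^3}{12}\|w_1\|^2_{L^2(\omega)}+|I'|\,\|\theta w_1-v\|^2_{L^2(\omega)}\\
&\ge c\,|I'||\omega|\big(|I'|^2+|\omega|^{4/N}\big)\ge c\,\big(|I'||\omega|\big)^{1+4/(N+2)}.
\end{align*}
The volumes $|I'||\omega|$ add up to $T|B|/2$, and Jensen's inequality gives the claim.

(ii) Let $W_k$ be the $L^2$-orthogonal complement of $V_{k-1}$ in $V_k$, with $V_{-1}=\{0\}$. Then $\dim W_k\ge c4^k$. Let $Q_k$ be the orthogonal projection onto $W_k$. Lemma \ref{lem:concave} and Jensen's inequality give
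\[
\sigma_k:=\sum_{k'\ge k}\|Q_{k'}w_1\|_\Omega^2=\dist(w_1,V_{k-1})^2\ge c\,16^{-k}.
\]
Put $L=\max_\nu k_\nu$. For $k\le L$, the space $\mathcal Y_k=\sum_{k_\nu\ge k}\mathcal X_\nu$ consists of the piecewise constants on the common refinement of the grids involved. Its dimension $M_k$ is nonincreasing in $k$, and
\[
Z=\bigoplus_{k=0}^L\mathcal Y_k\otimes W_k,\qquad\text{so}\qquad\sum_{k=0}^LM_k4^k\le Cn.
\]
The squared distance of $T-t$ from $\mathcal Y_k$ is at least $T^3/(12M_k^2)$. Define $\gamma_{-1}=0$, $\gamma_k=M_k^{-2}$ for $0\le k\le L$, and $\gamma_k=1$ for $k>L$. This sequence is nondecreasing. Summation by parts gives
\[
\dist(l^\circ,Z)^2\ge c\sum_{k\ge0}\gamma_k\|Q_kw_1\|_\Omega^2=c\sum_{k\ge0}(\gamma_k-\gamma_{k-1})\sigma_k\ge c\sum_{k\ge0}\gamma_k16^{-k}.
\]
By Jensen's inequality,
\[
\dist(l^\circ,Z)^2\ge c\sum_{k=0}^L(M_k4^k)^{-2}+c\,16^{-L}\ge c\,\frac{(L+1)^3}{n^2}+c\,16^{-L}.
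\]
If $16^L\ge n$, the first term is at least $c\,n^{-2}(\ln n)^3$. Otherwise the second term is at least $c/n$, which gives the same bound.
\end{proof}

\begin{corollary}
\textup{(i)} For fixed $\beta$, the orders in the table of the introduction are exact. This holds on the unit ball of \eqref{eq:norm} and on the unit ball of \eqref{eq:HRVdata}, with constants that depend on $\beta$.

\textup{(ii)} For small $\eps$ and uniformly in $\beta\ge1$, the \textup{dG(0)cG(1)} scheme on a single grid needs of the order $\eps^{-1-N/2}$ unknowns to reach the worst-case error $\eps$ on the unit ball of \eqref{eq:norm}. This number stays within a constant factor of the minimal size if and only if $\beta\eps$ stays bounded away from zero.
\end{corollary}
\begin{proof}
(i) The upper bounds are \eqref{eq:single} and Theorem \ref{thm:upper}. The lower bounds in the first row, and in the second row for $N=2$, are Theorem \ref{thm:example}. The remaining ones follow from Theorem \ref{thm:main}(i) with data $(\varphi_d,0,0)$. On such data the two norms are equivalent for fixed $\beta$.

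(ii) The first claim follows from \eqref{eq:single}, Theorem \ref{thm:example}(i) and $\|f^\circ\|_\beta\le C$. With $s=1/(\beta\eps)$, the quotient $\eps^{-1-N/2}/\nn(\eps,\beta)$ equals $s/\ln(1+s)$ for $N=2$ and $1+s$ for $N=3$. In both cases it is bounded exactly when $s$ is bounded.
\end{proof}

\end{document}
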